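# Learning Monotone Concepts along Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares estimation of a coordinate-wise monotone function when the inputs are the successive positions of a random walk in $\mathbb R^d$ and the outputs lie in $[0,1]$. Such inputs arise when an option price is learned from one price history. The steps are i.i.d. and otherwise arbitrary, so the walk may be transient or heavy-tailed. We prove that the squared error at the observed inputs tends to zero in every such model if and only if the walk almost surely enters the non-negative orthant, or almost surely enters the non-positive one. The worst-case expected error lies between $ce^{-4\Gamma_n}$ and $Ce^{-c\Gamma_n}$, where $\Gamma_n$ is the expected number of dyadic time intervals before $n$ in which the walk visits these orthants. The constants depend on neither the dimension nor the step distribution. Bounds of the same form hold for the VC-entropy per observation, the minimax risk given the inputs, and the regret of sequential prediction. The main tool is a theorem on partitioning a random walk into few chains.

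## 1 INTRODUCTION

The model of this paper is

$$Y_t=f(X_t)+\psi_t,\qquad X_t=x_0+S_t,\qquad S_t=\xi_1+\cdots+\xi_t,$$

where the steps $\xi_t\in\mathbb R^d$ are i.i.d., the noise $\psi_t$ is centered, and the unknown function $f$ is monotone in each coordinate. We ask for which step distributions least squares recovers $f$ along the path, and how quickly.

Gamarnik [1] analyzed this estimator, which is the solution of a quadratic program, by counting the monotone labelings of the inputs. He treated independent inputs on the line, and in the plane under a continuous positive density. He also observed that some condition is necessary, because the estimator overfits when the inputs are mutually incomparable.

His leading example, taken from [2], is an option price as a function of the duration and the price of the underlying asset. In that example the inputs come from one trajectory, whose usual model on the logarithmic scale is a random walk. A non-constant walk has no stationary distribution, and a genuinely $d$-dimensional walk with $d\ge3$ eventually leaves every bounded set. Moreover, the expected number of labelings, which is the quantity bounded in [1], can be exponential for a walk along which the estimator is consistent (Section 3).

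For independent inputs, Gamarnik and Gaudio [3] extended the labeling bounds to all dimensions. Han, Wang, Chatterjee and Samworth [4] obtained the rate $n^{-1/d}$, up to logarithms, for $d\ge2$ and densities bounded above and below on the cube. Work on dependent inputs has relied on recurrence: see [5] for PAC learning on Markov chains, [6] for kernel regression, and [7] for monotone regression in one variable. Adversarial inputs rule out sequential prediction already on the line [8].

The closest probabilistic results concern increasing subsequences of real random walks. Angel, Balka and Peres [9] treated centered steps of finite variance, and Pemantle and Peres [10] treated very heavy tails. We know of no earlier result covering all step distributions in arbitrary dimension.

Section 2 describes the model, and Section 3 contains the main results. We first show that the number of chains needed to cover a walk, divided by its length, lies between two fixed powers of the probability that a point has no predecessor. This yields a necessary and sufficient condition for consistency, in the form of a Wiener test. It also determines the logarithm of the worst-case error up to absolute constants.

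Section 4 applies the results to price paths. For centered steps with positive definite covariance, the error is polynomially small in every dimension. For $d$ uncorrelated assets it lies, for large $n$, between two negative powers of $n$ whose exponents are both of order $d^22^{-d}$. The main proofs are collected in the Appendix.

## 2 A RANDOM WALK REGRESSION MODEL AND THE ALGORITHM

Let $K=[0,\infty)^d$, and write $x\preceq y$ if $y-x\in K$. After changing the signs of some coordinates, we may take *monotone* to mean non-decreasing for this order. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Assumption.** The steps are i.i.d., the outputs satisfy $Y_t\in[0,1]$, and

$$E[Y_t\mid X_1,\ldots,X_t,Y_1,\ldots,Y_{t-1}]=f(X_t)$$

for a monotone Borel function $f:\mathbb R^d\to[0,1]$.

We use the estimator of [1] without modification.

**Monotone Regression Algorithm**

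**Step 1.** Find the numbers $g_1,\ldots,g_n$ that minimize $\sum_t(Y_t-g_t)^2$ under the constraints $g_s\le g_t$ for all $s,t$ with $X_s\preceq X_t$.

**Step 2.** Return $\hat f(x)=\max\{g_t:X_t\preceq x\}$, where an empty maximum is $0$.

Step 1 is a convex quadratic program with fewer than $n^2$ constraints. Its solution lies in $[0,1]^n$, and $\hat f(X_t)=g_t$. We measure the error by

$$\Delta_n(\hat f)=\frac1n\sum_{t=1}^n\big(\hat f(X_t)-f(X_t)\big)^2 .$$

We also use two benchmarks that do not refer to a particular algorithm.

The *minimax risk given the inputs* is $R_n^*=\inf_{\tilde f}\sup_fE\Delta_n(\tilde f)$. Here $X_1,\ldots,X_n$ are held fixed, $\tilde f$ is any estimator, and the outputs are independent Bernoulli variables with means $f(X_t)$. Thus $R_n^*$ is a function of the inputs.

In *sequential prediction*, a forecaster announces $\hat Y_t$ after seeing $X_1,\ldots,X_t$ and $Y_1,\ldots,Y_{t-1}$. The outputs may now be generated in any way. The regret is

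$$\mathrm{Reg}_n=\frac1n\sum_t(\hat Y_t-Y_t)^2-\min_g\frac1n\sum_t(g(X_t)-Y_t)^2,$$

with the minimum over monotone $g:\mathbb R^d\to[0,1]$.

**Remarks:**

1. A coordinate of the step may be constant. Hence time, or time to expiry, can be one of the inputs.
2. The noise may be correlated with later steps of the walk.
3. The bounds of Section 3 hold for each $n$ and each step distribution. They therefore also apply when a Lévy process is sampled on finer and finer regular grids.

## 3 VC-ENTROPY AND CONVERGENCE RESULTS

We begin with a statement about the walk alone. Let $D\subset\mathbb R^d$ be a Borel set that contains $0$ and is closed under addition, for example $K$ or $-K$. A *$D$-chain* is a set of times such that $S_t-S_s\in D$ for any two of its elements $s<t$. Let $\chi_n(D)$ be the smallest number of $D$-chains that partition $\{1,\ldots,n\}$. Put

$$\tau=\inf\{k\ge1:S_k\in D\},\qquad q_D(p)=1-E(1-p)^{\tau},\quad 0<p\le1 .$$

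If each step kills the walk with probability $p$, then $q_D(p)$ is the probability that the walk dies before entering $D$.

**Theorem 1** *For every dimension, every step distribution, every such $D$ and every $n$,*

$$\tfrac12\,q_D(1/n)\;\le\;\frac{E\chi_n(D)}{n}\;\le\;4\,q_D(1/n)^{1/3000}.$$

For $D=\{0\}$, the quantity $\chi_n(D)$ counts the distinct sites visited. Its density tends to the escape probability, by the theorem of Kesten, Spitzer and Whitman [11], and each chain starts at a point with no predecessor. For a general $D$, many points can compete for the same predecessors. Theorem 1 says that this competition costs at most a fixed power. Some loss of power is unavoidable (Section 4), and we have not optimized the exponent.

The next quantity is easier to evaluate than $q_D$.

**Definition 1** *Let $\beta_j(D)=\Pr\{S_k\in D\text{ for some }2^j\le k<2^{j+1}\}$, and*

$$\Gamma_n(D)=\sum_{0\le j<\lfloor\log_2n\rfloor}\beta_j(D).$$

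*The Wiener sum of the walk is $\Gamma_n=\Gamma_n(K\cup-K)$.*

**Proposition 1** *For $D$ as in Theorem 1,*

$$\tfrac13e^{-\Gamma_n(D)}\le q_D(1/n)\le3e^{-\Gamma_n(D)/12}.$$

**Labeling number.** As in [1], let $L(m,X_1,\ldots,X_n)$ count the monotone maps from the inputs to $\{1,\ldots,m\}$. We call its logarithm the VC-entropy of the sample. An *antichain* is a set of times whose inputs are pairwise incomparable. Let $W_n$ be the size of the largest antichain in $\{1,\ldots,n\}$. This is the VC-dimension of the monotone $\{0,1\}$-valued concepts on the sample.

**Theorem 2** *For every dimension, every step distribution, every $n$ and every $m\ge2$,*

$$ce^{-2\Gamma_n}\le\frac{EW_n}{n}\le Ce^{-c\Gamma_n},\qquad ce^{-2\Gamma_n}\le\frac{E\log L(m,X_1,\ldots,X_n)}{n}\le Cme^{-c\Gamma_n}.$$

**Remark.** The logarithm has to be inside the expectation. Take $X_t=(-t,R_t)$, where $R$ is a real walk with symmetric continuous steps. Then $\Gamma_n\ge\frac12\lfloor\log_2n\rfloor$. But any $k\ge1$ given times form an antichain with probability $2^{1-k}$, so $EL(2,X_1,\ldots,X_n)=2(3/2)^n-1$.

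We now state the learning result.

**Theorem 3** *The following hold for every dimension, every step distribution and every $n$.*

*(a) Under the Assumption, $E\Delta_n(\hat f)\le Ce^{-c\Gamma_n}$. If the outputs are fair coin tosses independent of the walk, then $E\Delta_n(\hat f)\ge ce^{-4\Gamma_n}$.*

*(b) The minimax risk given the inputs satisfies $ce^{-2\Gamma_n}\le ER_n^*\le Ce^{-c\Gamma_n}$.*

*(c) Some forecaster, which knows $n$ but not the step distribution, has $E\,\mathrm{Reg}_n\le Ce^{-c\Gamma_n}$ however the outputs in $[0,1]$ are generated. Against independent fair coin tosses, every forecaster has $E\,\mathrm{Reg}_n\ge ce^{-4\Gamma_n}$.*

**Corollary 1** *For a fixed step distribution, the following are equivalent.*

1. *The walk enters $K$ at some positive time with probability one, or it enters $-K$ at some positive time with probability one.*
2. *$\Gamma_n\to\infty$.*
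3. *$E\log L(2,X_1,\ldots,X_n)=o(n)$.*
4. *$\Delta_n(\hat f)\to0$ almost surely in every model satisfying the Assumption.*
5. *$ER_n^*\to0$.*
6. *There are forecasters whose worst-case expected regret tends to zero.*

**Remarks:**

1. The forecaster in (c) uses exponential weights. We do not claim that it runs in polynomial time.
2. Part (b) lets $f$ depend on the inputs, as is usual for fixed designs. It is not a lower bound for all estimators when $f$ is fixed before the walk is drawn. For example, take standard Gaussian steps. Comparing $f$ at the points $X_t\pm\|X_{t+k}-X_t\|_\infty(1,\ldots,1)$ gives $E|f(X_{t+k})-f(X_t)|\le d\sqrt{k/t}$. Averaging the outputs over time intervals then has risk at most $C(d^2/n)^{1/3}$. The lower bounds in (a) and (c) use only the constant function $1/2$.

## 4 APPLICATION TO PRICE PATHS

Suppose first that the inputs are the logarithms of $d$ asset prices.

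**Proposition 2** *Let the steps have mean zero and positive definite covariance $\Sigma$. Let $B$ be Brownian motion with covariance $\Sigma$, and*

$$\beta=\Pr\{B_t\in K\cup-K\text{ for some }t\in[1,2]\}>0.$$

*Then $\Gamma_n/\log_2n\to\beta$. If time or time to expiry is appended as a further coordinate, the limit exists and lies in $[\beta/2,\beta]$. If $\Sigma$ is diagonal, then*

$$\frac{d^2}{80\cdot2^d}\le\beta\le\frac{4d^2}{2^d}.$$

By Theorem 3, the worst-case error of the algorithm lies between $n^{-C\beta}$ and $n^{-c\beta}$ for all large $n$. Thus transience does not prevent a polynomial rate. For uncorrelated assets, however, the exponent is exponentially small in $d$, whereas it is $1/d$ for independent uniform inputs.

**Heavy tails.** Suppose the step distribution is invariant under sign changes of the coordinates. Then $\Pr\{S_k\in K\}\ge2^{-d}$ for all $k$. The expected error is therefore at most $Cn^{-c2^{-d}}$, with no moment condition.

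**One asset.** For a call option with a fixed strike, take $X_t=(-t,R_t)$, where $R_t$ is the cumulative log-return. By Corollary 1, the algorithm is consistent exactly when, almost surely, $R_k\le0$ for some $k\ge1$.

Suppose the returns are Gaussian with mean $\mu$ and standard deviation $\sigma\ge\mu>0$. Then $\beta_j(-K)\ge c$ for $2^j\le\sigma^2/\mu^2$, and Kolmogorov's inequality gives $\beta_j(-K)\le2^{1-j}\sigma^2/\mu^2$. Hence $1+\Gamma_n$ has the order of $1+\log\min(n,\sigma^2/\mu^2)$. The worst-case error decreases polynomially at first, and then stays between two powers of $\mu/\sigma$.

**Increasing subsequences.** Take $d=1$ and $D=(-\infty,0]$. By Dilworth's theorem, $\chi_n(D)$ is the length of the longest strictly increasing subsequence of $S_1,\ldots,S_n$. The Sparre Andersen formula [12, Chapter XII] reads

$$q_D(p)=\exp\Big(-\sum_{k\ge1}\frac{(1-p)^k}{k}\Pr\{S_k\le0\}\Big),$$

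so Theorem 1 gives explicit two-sided bounds for every real walk. For symmetric continuous steps, $q_D(1/n)=n^{-1/2}$. Some such walks have increasing subsequences with growth exponent above $1/2$ [10]. The exponent $1/3000$ therefore cannot be replaced by $1$.

## 5 CONCLUSION

For random walk inputs and bounded outputs, one sum of hitting probabilities decides whether monotone least squares is consistent at the observed inputs. The same sum determines the logarithms of the worst-case error, the expected minimax risk given the inputs, and the optimal regret, up to absolute additive and multiplicative constants. The best exponent in Theorem 1 remains open, as do the exact rates in the setting of Proposition 2.

## 6 APPENDIX

**Proof of Theorem 1:** Write $q=q_D$ and $q_k=\Pr\{\tau>k\}$. The function $q$ is continuous and non-decreasing, $q(1)=1$, and

$$q(p)=p\sum_{k\ge0}(1-p)^kq_k. \tag{1}$$

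Hence $q(p)/p$ is non-increasing. Since $q_k$ is non-increasing,

$$q(1/n)\le\frac1n\sum_{k<n}q_k+q_n\le\frac2n\sum_{k<n}q_k. \tag{2}$$

If $S_t-S_s\notin D$ for all $1\le s<t$, then $t$ must begin a chain. Reading the steps backwards shows that this has probability $q_{t-1}$. So (2) gives the lower bound.

For the upper bound we join chains end to beginning inside larger and larger random blocks. The ingredients are the last-exit decomposition [11], the second moment method with equilibrium weights (compare [13]), and matching in nested blocks (compare [14]). The ends of the chains become sparse and clustered as the construction proceeds. Part (b) of the following lemma compensates for this.

Give step $k$ an independent mark $V_k$, uniform on $(0,1)$, and let $\zeta_r=\min\{k\ge1:V_k\le r\}$. Fix $p\in(0,1)$. For a starting point $x$, a *visit* is a time $0\le k<\zeta_p$ with $x+S_k\in D$. Let $h(x)$ be the probability that there is a visit, and $\phi(x)$ the probability that $0$ is the last visit. Note that $\phi$ vanishes outside $D$. Put

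$$G_r(x)=\sum_{k\ge0}(1-r)^kE\phi(x+S_k).$$

**Lemma 1** *For all $x,y\in\mathbb R^d$ and $p\le r\le1$:*

*(a) $G_p=h$, and $h(x+y)\ge h(x)h(y)$.*

*(b) $G_r(x)\le q(p)/q(r)$. In particular $\phi\le q(p)$.*

*(c) $\Pr\{h(S_k)<1/2\text{ for some }1\le k\le\zeta_r\}\le2q(p)/q(r)$.*

**Proof:** By the Markov property, $G_r(x)$ is the probability that a last visit exists and is smaller than $\zeta_r$. Thus $G_p=h$. To reach $D$ from $x+y$, it suffices that the walk first carries $x$ into $D$, and that its subsequent steps carry $y$ into $D$, all before $\zeta_p$. This proves (a).

For (b), restart the walk at its first visit, assuming that this precedes $\zeta_r$. Split the subsequent steps into segments, ending each segment as soon as its own sum lies in $D$. A segment may be infinite. As $D$ is closed under addition, the position at the end of each finite segment lies in $D$.

A segment contains a mark at most $r$ with probability $q(r)$, and a mark at most $p$ with probability $q(p)$. Consider the first segment with a mark at most $r$. With probability $1-q(p)/q(r)$ it has no mark at most $p$. It is then finite and ends with a visit in $[\zeta_r,\zeta_p)$. This proves the bound on $G_r$, and $G_1=\phi$.

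For (c), start at $x=0$, so that $0$ is a visit. Let $\sigma$ be the first $k\ge1$ with $h(S_k)<1/2$. Given $\sigma\le\zeta_r$, with probability at least $1/2$ there is no visit at or after $\sigma$. The last visit is then smaller than $\zeta_r$. Hence $\Pr\{\sigma\le\zeta_r\}\le2G_r(0)$. $\square$

*The blocks.* Let $I$ be the largest integer with $100^{-I}\ge q(1/n)$. Choose $1=p_0>p_1>\cdots>p_I\ge1/n$ with $q(p_j)=100^{-j}$. Since $q(p)/p$ is non-increasing, $p_{j+1}\le p_j/100$.

Extend the steps and marks to all integer indices. *Edge $t$* joins times $t-1$ and $t$ and carries $\xi_t$ and $V_t$. Each time also carries independent auxiliary random variables.

An edge with mark at most $p_j$ is a *$j$-cut*. The $j$-cuts divide the times into *$j$-blocks*. The *content* of a block consists of its length, the steps and marks of its interior edges, and its auxiliary variables. The contents of the successive blocks on either side of a given cut are i.i.d., and independent of the steps and marks on the cuts. A block with this law is called *typical*. Its length is geometric with mean $1/p_j$.

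Let $\eta=1/640$ and $w_j=(1-\eta)^j$. For $j=0,\ldots,I$ we partition each $j$-block into $D$-chains, by a rule that depends only on its content. Let $\mathcal B_j$ and $\mathcal T_j$ be the sets of first and last elements of these chains. Let $N_j$ be the number of chains in a typical $j$-block. We maintain the properties

$$\mathcal B_j\subset\mathcal B_{j-1},\quad\mathcal T_j\subset\mathcal T_{j-1},\qquad p_jEN_j=w_j,\qquad EN_j^2\le3(EN_j)^2, \tag{3}$$

where the inclusions apply for $j\ge1$. Both $\mathcal B_j$ and $\mathcal T_j$ then have density $w_j$. At level $0$ all blocks are single times, and (3) holds.

Suppose that levels $0,\ldots,i$ have been built, with $i<I$. Take $\phi$ and $h$ from Lemma 1 with $p=p_{i+1}$. Call a pair $t<b$ *eligible* if $t\in\mathcal T_i$, $b\in\mathcal B_i$, and the edges between them include at least two $i$-cuts and no $(i+1)$-cut. Give this pair the weight $\phi(S_b-S_t)$. Let $Z_t$ be the total weight of the eligible pairs starting at $t$, and $Z'_b$ the total weight of those ending at $b$.

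**Lemma 2** *We have*

$$E[Z_0\mid0\in\mathcal T_i]\ge w_i/8,\qquad E[Z_0^2\mid0\in\mathcal T_i]\le5w_i^2,\qquad E[(Z'_0)^2\mid0\in\mathcal B_i]\le5w_i^2.$$

**Proof:** Let $v_j(b)$ be the cut that opens the $j$-block of $b$. Call $S_b-S_{v_j(b)-1}$ the *entry offset* of $b$. Let $\lambda_j$ be the law of the entry offset of $0$, given $0\in\mathcal B_j$. Equivalently, $\lambda_j$ is the expected counting measure of the entry offsets of the first elements in a typical block, divided by $EN_j$. The *exit offset* of $t$ is $S_u-S_t$, where $u$ is the cut closing its block. Let $\lambda_j'$ be the corresponding law for last elements.

Fix an edge $u$, a point $x$, and events $A_k$ depending only on the marks of edges $u+1,\ldots,u+k$. Edge $u+k+1$ is a $j$-cut with probability $p_j$, and it then opens a typical block. Since $p_jEN_j=w_j$,

$$E\sum_{b\in\mathcal B_j:\ v_j(b)>u}\mathbf 1_{A_{v_j(b)-u-1}}\,\phi(x+S_b-S_u)
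=w_j\sum_{k\ge0}\Pr\{A_k\}\int E\phi(x+y+S_k)\,\lambda_j(dy). \tag{4}$$

The sum on the left involves only edges and times after $u$. So (4) also holds conditionally on all the data up to edge $u$, and $x$ may depend on these data.

*First moment.* Condition on $0\in\mathcal T_i$, and let $u$ close the $i$-block of $0$. Let $A_k$ say that all $k$ marks exceed $p$. Eligibility also requires the marks of the two cuts $u$ and $v_i(b)$ to exceed $p$. Each does so independently with probability $1-p/p_i$. By (4) and Lemma 1(a),

$$E[Z_0\mid0\in\mathcal T_i]=(1-p/p_i)^2\,w_i\iint h(x+y)\,\lambda_i'(dx)\,\lambda_i(dy). \tag{5}$$

In particular this expectation is at most $w_i$.

The entry offsets of all the times in a typical $i$-block are distributed as $S_1,\ldots,S_{\zeta_{p_i}}$. Call the block bad if $h<1/2$ at one of them. By Lemma 1(c) this has probability at most $2/100$. By (3) and the Cauchy–Schwarz inequality,

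$$\int h\,d\lambda_i\ge\frac12\Big(1-\frac{E[N_i\mathbf 1_{\rm bad}]}{EN_i}\Big)\ge\frac12\big(1-\sqrt{0.06}\big)\ge\frac38 .$$

Reading the block backwards gives the same bound for $\lambda_i'$. Since $h(x+y)\ge h(x)h(y)$, the right side of (5) is at least $0.99^2(3/8)^2w_i\ge w_i/8$.

*Second moment.* Expand $Z_0^2$ as a sum over pairs $b,b'$. Since $\phi\le100^{-i-1}\le w_i/100$, the terms with $|b-b'|\le1$ contribute at most $0.03w_i^2$ in expectation.

For $b'\ge b+2$, let $j\le i$ be the largest level with at least two $j$-cuts between $b$ and $b'$. It exists because every edge is a $0$-cut. There is at most one $(j+1)$-cut between $b$ and $b'$. This follows from maximality if $j<i$, and from eligibility if $j=i$. By (3), both points lie in $\mathcal B_j$. We bound the terms of level $j$ by retaining only the following conditions:

- $b\in\mathcal B_j$, $v_j(b)>u$, and no edge strictly between $u$ and $v_j(b)$ has mark at most $p$;
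- $b'\in\mathcal B_j$ and $v_j(b')>u'$, where $u'$ closes the $j$-block of $b$, and at most one edge strictly between $u'$ and $v_j(b')$ has mark at most $r=p_{j+1}$.

The first condition and the value $\phi(S_b)$ are determined by the data up to edge $u'$. Given these data, apply (4) to the sum over $b'$, with $\Pr\{A_k\}=(1-r)^k+kr(1-r)^{k-1}$. For every $x$, Lemma 1(b) gives

$$\sum_k\Pr\{A_k\}E\phi(x+S_k)=G_r(x)+\sum_{l\ge1}r(1-r)^{l-1}EG_r(x+S_l)\le\frac{2q(p)}{q(r)}=2\cdot100^{j-i}.$$

So the sum over $b'$ has conditional expectation at most $2w_j100^{j-i}$. By (4) again, and $G_p=h\le1$, the remaining sum over $b$ has expectation at most $w_j$. Counting both orders of $b$ and $b'$,

$$E[Z_0^2\mid0\in\mathcal T_i]\le0.03w_i^2+4\sum_{j=0}^iw_j^2\,100^{j-i}\le w_i^2\Big(0.03+4\sum_{l\ge0}99^{-l}\Big)\le5w_i^2 .$$

This calculation used only that the sets $\mathcal B_j$ are nested, are determined within their blocks, and have densities $w_j$. The sets $\mathcal T_j$ have the same properties, and the sum of the steps between two times does not depend on their order. Reversing time therefore gives the bound for $Z_0'$. $\square$

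*The inductive step.* In each $(i+1)$-block form a bipartite graph. Its sides are the last elements and the first elements of the level $i$ chains. Its edges are the eligible pairs of positive weight. Each such pair satisfies $t<b$ and $S_b-S_t\in D$. Hence a matching of size $M$ lets us concatenate chains and reduce their number by $M$.

Let $M$ be the size of a maximum matching. By König's theorem, some $M$ vertices cover all the edges. The total weight in the block therefore satisfies

$$\sum_tZ_t\le\sqrt M\,\Big(\sum_tZ_t^2+\sum_b(Z_b')^2\Big)^{1/2}.$$

Take expectations for a typical block, apply Cauchy–Schwarz, and multiply by $p$ to pass to densities. Lemma 2 gives

$$\big(w_i^2/8\big)^2\le(pEM)\cdot10w_i^3,$$

so $pEM\ge\eta w_i$. Using an auxiliary variable, carry out the concatenations of a maximum matching with probability $\eta w_i/(pEM)$, and otherwise leave the block unchanged. The new density of chains is exactly $w_{i+1}$, and the inclusions in (3) hold.

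A typical $(i+1)$-block consists of an independent geometric number of typical $i$-blocks, with mean $g=p_i/p\ge100$. The number $N_{i+1}$ is at most the sum of their chain counts. Therefore

$$EN_{i+1}^2\le(3g+2g^2)(EN_i)^2,\qquad EN_{i+1}=(1-\eta)\,g\,EN_i .$$

Since $(2+3/g)/(1-\eta)^2\le3$, all of (3) holds at level $i+1$.

*The final count.* A level $I$ chain that meets $\{1,\ldots,n\}$ either begins there or lies in the block containing time $1$. That block is a length-biased typical block. Write $\ell$ for the typical length, so that $E\ell^2\le2/p_I^2$. Then

$$E\chi_n(D)\le nw_I+p_IE[\ell N_I]\le nw_I+\sqrt6\,w_I/p_I\le(1+\sqrt6)\,nw_I .$$

Finally, $w_I\le100^{-I/3000}\le(100\,q(1/n))^{1/3000}$, and $(1+\sqrt6)\,100^{1/3000}<4$. $\square$

**Proof of Proposition 1:** We omit $D$ from the notation. Split the walk into segments as in the proof of Lemma 1(b). Call $0$ and the endpoints of the finite segments *epochs*. Let $u_k$ be the probability that $k$ is an epoch, and put $U(m)=\sum_{k<m}u_k$.

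Given that an interval of $m$ times contains an epoch, it contains at most $U(m)$ epochs on average. At each epoch the walk is in $D$. Hence $U(2^{j+1})\le(1+\beta_j)U(2^j)$. With $J=\lfloor\log_2n\rfloor$ we get $U(2^J)\le e^{\Gamma_n}$. As $2^J>n/2$,

$$\frac1{q(1/n)}=\sum_ku_k(1-1/n)^k\le U(2^J)\sum_{l\ge0}e^{-l/2}\le3e^{\Gamma_n}.$$

For the other bound we combine the variance inequality of [15] with the argument for walks on expanders in [16]. Fix $k\ge1$ and now put $J=\lfloor\log_2k\rfloor$. Window $j$ is the interval $[2^j,2^{j+1})$. Let $g_j(x)$ be the probability, given $S_{2^j}=x$, of avoiding $D$ in those windows $j,j+3,j+6,\ldots$ whose index is below $J$. Put $m_j=Eg_j(S_{2^j})^2$, so that $m_j=1$ for $j\ge J$. For $j<J$ write

$$E[g_{j+3}(S_{2^{j+3}})\mid\xi_1,\ldots,\xi_{2^{j+1}}]=\alpha+Z,\qquad EZ=0.$$

The first $2^{j+3}$ steps form four independent groups of equal size. The centered conditional expectations given these groups are orthogonal and have equal variances. Hence $EZ^2\le(m_{j+3}-\alpha^2)/4$.

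Let $F$ be the event that the walk visits $D$ in window $j$. By Jensen's inequality and the bound $(\alpha+Z)^2\ge\alpha^2/2-Z^2$,

$$m_j\le E(\alpha+Z)^2-E[\mathbf 1_F(\alpha+Z)^2]\le(1-\beta_j/2)\alpha^2+2EZ^2\le(1-\beta_j/2)\,m_{j+3}.$$

We have $q_{k-1}\le\sqrt{m_r}$ for $r=0,1,2$. The best of these three choices gives $q_{k-1}\le e^{-\Gamma_k/12}$. For $k\le n$ we also have $\Gamma_k\ge\Gamma_n-1-\log_2(n/k)$. By (2),

$$q(1/n)\le2e^{1/12}e^{-\Gamma_n/12}\,\frac1n\sum_{k=1}^n(n/k)^{1/8}\le3e^{-\Gamma_n/12}.\qquad\square$$

**Proof of Theorem 2:** Choose $D\in\{K,-K\}$ with $\Gamma_n(D)\ge\Gamma_n/2$, and put

$$\mathcal E_n(D)=2\chi_n(D)\log\frac{en}{\chi_n(D)}.$$

Theorem 1, Proposition 1, Jensen's inequality and the bound $x\log(e/x)\le2\sqrt x$ on $(0,1]$ give

$$E\chi_n(D)\le E\mathcal E_n(D)\le Cne^{-c\Gamma_n}. \tag{6}$$

An antichain meets each $D$-chain at most once, so $W_n\le\chi_n(D)$.

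A labeling with two labels is determined by the minimal points carrying the larger label, and every subset of an antichain arises in this way. A labeling with $m$ labels is determined by its $m-1$ level sets [1]. Therefore

$$2^{W_n}\le L(m,X_1,\ldots,X_n)\le(en/W_n)^{(m-1)W_n}.$$

With (6), this proves both upper bounds.

It remains to bound $EW_n$ from below. In a sample of length $\ell$, the times $t$ such that $X_s\not\preceq X_t$ for all $s\ne t$ form an antichain. The steps before and after $t$ are independent. So $t$ has this property with probability $q^+_{t-1}q^-_{\ell-t}$, where $q_k^\pm$ denotes $q_k$ for the set $\pm K$.

Let $\ell$ be an independent geometric variable with mean $n$. By (1), $EW_\ell\ge n\,q_K(1/n)\,q_{-K}(1/n)$. Splitting the sample into pieces of length at most $n$ gives $EW_\ell\le E\lceil\ell/n\rceil\,EW_n\le2EW_n$. Proposition 1 now yields $EW_n\ge ne^{-2\Gamma_n}/18$. $\square$

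**Proof of Theorem 3:** *Upper bounds.* The substitution $(X,Y)\to(-X,1-Y)$ exchanges $K$ and $-K$ and preserves the error. So we may assume that (6) holds with $D=K$. Write $\chi_n=\chi_n(K)$ and $\mathcal E_n=\mathcal E_n(K)$.

For $A\subset\{1,\ldots,n\}$ define

$$U(A)=\{t\le n:\ X_s\preceq X_t\text{ for some }s\in A\text{ with }s\le t\},\qquad \rho(A)=\frac1{(n+1)\binom n{|A|}}.$$

The weights $\rho(A)$ sum to one,and whether $t\in U(A)$ is determined by $X_1,\ldots,X_t$.

For monotone $g$, each set $\{t:g(X_t)\ge z\}$ equals $U(A)$ for some $A$ with $|A|\le\chi_n$. Indeed, take for $A$ its earliest element in each chain of an optimal partition. For such $A$ we have $\log(1/\rho(A))\le\mathcal E_n$.

The minimizing property of $\hat f$ gives $n\Delta_n(\hat f)\le2\sum_t\psi_t(\hat f-f)(X_t)$. Write $\hat f$ as the integral of the indicators of its level sets. For every $\theta>0$ we obtain

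$$\frac n2\Delta_n(\hat f)\le\frac{\mathcal E_n+\log Q_n}{\theta}-\sum_t\psi_tf(X_t),\qquad Q_n=\sum_A\rho(A)\exp\Big(\theta\sum_{t\in U(A)}\psi_t\Big). \tag{7}$$

Hoeffding's lemma, applied conditionally at each time, gives $EQ_n\le e^{\theta^2n/8}$. Taking expectations in (7) and optimizing $\theta$,

$$E\Delta_n(\hat f)\le\sqrt{2E\mathcal E_n/n}.$$

With the inputs held fixed, the same calculation gives $R_n^*\le\sqrt{2\mathcal E_n/n}$. Together with (6), this proves the upper bounds in (a) and (b).

For (c), introduce an expert for each $m\ge1$ and each list $A_1,\ldots,A_m$. It predicts $m^{-1}\sum_l\mathbf 1\{t\in U(A_l)\}$ and has prior weight $2^{-m-1}\prod_l\rho(A_l)$. Give the same weights to the images of these experts under the substitution above. The forecaster then need not know which orthant satisfies (6).

For squared loss on $[0,1]$, the exponentially weighted average with parameter $1/2$ exceeds the total loss of any expert of prior weight $\pi$ by at most $2\log(1/\pi)$ [17, Section 3.3]. Any monotone $g$, rounded down to a multiple of $1/m$, agrees on the sample with an expert whose sets have size at most $\chi_n$. Since $2\le\mathcal E_n\le2n$,

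$$n\,\mathrm{Reg}_n\le\min_{m\ge1}\Big(\frac{2n}m+4m\mathcal E_n\Big)\le12\sqrt{n\mathcal E_n}.$$

This holds for every output sequence, and (6) completes the bound.

*Lower bounds.* We use the standard antichain construction (see [4]). Given the inputs, fix an antichain $A$ of size $W_n$. Any values in $[0,1]$ at the points $X_s$, $s\in A$, extend to a monotone function. Assign $1$ to every other point that dominates one of them, and $0$ elsewhere.

Suppose the outputs are fair coin tosses, so that $\psi_t=Y_t-1/2$. Then $(\hat f(X_t)-1/2)_t$ is the projection of $\psi$ onto the cone of monotone vectors. Let $g$ be the extension of the values $Y_s$, $s\in A$, and put $v_t=2g(X_t)-1$. The vector $v$ lies in the cone and has norm $\sqrt n$. Hence $\sqrt{n\Delta_n(\hat f)}\ge\langle\psi,v\rangle/\sqrt n$.

Given the inputs, $\psi_t$ is independent of $v_t$ for $t\notin A$. So $E\langle\psi,v\rangle=EW_n/2$, and

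$$E\Delta_n(\hat f)\ge\Big(\frac{EW_n}{2n}\Big)^2\ge ce^{-4\Gamma_n}.$$

By Pythagoras' theorem, the smallest average loss of a monotone function is $1/4-\Delta_n(\hat f)$. Every forecaster has expected average loss at least $1/4$. This proves the lower bounds in (a) and (c).

For (b), let $m_s$ be the number of occurrences of $X_s$ in the sample. Prescribe $f(X_s)=1/2\pm1/(4\sqrt{m_s})$ for $s\in A$, with independent uniform signs. Each sign affects only its own $m_s$ outputs. The two laws of these outputs have relative entropy at most $4/3$, and so total variation distance at most $0.82$.

By the two-point testing bound, every estimator incurs expected total squared error at least $(1-0.82)/32>1/200$ at those $m_s$ times. Thus $R_n^*\ge W_n/(200n)$, and Theorem 2 applies. $\square$

**Proof of Corollary 1:** As $n\to\infty$, $q_D(1/n)$ tends to the probability of never entering $D$. Also

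$$\max_\pm\Gamma_n(\pm K)\le\Gamma_n\le\Gamma_n(K)+\Gamma_n(-K).$$

So Proposition 1 shows that statements 1 and 2 are equivalent. Theorems 2 and 3 give all the remaining implications except for almost sure convergence.

For that, assume by symmetry that $\Gamma_n(K)\to\infty$. Splitting time into intervals of fixed length $k$, the strong law gives $\limsup_n\chi_n(K)/n\le E\chi_k(K)/k$ almost surely. Letting $k\to\infty$, we get $\mathcal E_n/n\to0$.

For fixed $\theta$, the Borel–Cantelli lemma gives $Q_n\le n^2e^{\theta^2n/8}$ for all large $n$. The martingale $\sum_t\psi_tf(X_t)$ has bounded increments and is therefore $o(n)$ almost surely. Hence (7) gives $\limsup_n\Delta_n(\hat f)\le\theta/4$, and $\theta$ is arbitrary. $\square$

**Proof of Proposition 2:** The variable $\max_{1\le t\le2}\min_iB_t^i$ has no atom at $0$. Indeed, $B_1$ has a density and is independent of the later increments, and adding $z(1,\ldots,1)$ to $B_1$ increases the variable by $z$. The same holds for $-B$. Donsker's theorem therefore gives $\beta_j(K\cup-K)\to\beta$. With a time coordinate only one orthant can be reached, and the second assertion follows from the symmetry of $B$.

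If $\Sigma$ is diagonal, we may rescale it to the identity. Divide $[1,2]$ into $d^2$ equal intervals. On each of them, a given coordinate has expected maximal increment $\sqrt{2/\pi}/d$, and its initial value has density at most $1/\sqrt{2\pi}$. It is thus non-negative somewhere in the interval with probability at most $1/2+1/(\pi d)$. By independence,

$$\beta\le2d^2\Big(\frac12+\frac1{\pi d}\Big)^d\le4d^22^{-d}.$$

For the lower bound, let $T$ be the time that $B$ spends in $K$ during $[1,2]$. Then $ET=2^{-d}$. For $1\le s<t\le2$, the formula for a bivariate Gaussian quadrant gives

$$\Pr\{B_s\in K,\,B_t\in K\}=2^{-d}\Big(1-\frac{\arccos\sqrt{s/t}}{\pi}\Big)^d\le2^{-d}\exp\Big(-\frac{d\sqrt{t-s}}{\pi\sqrt2}\Big).$$

Integrating, $ET^2\le8\pi^2\,2^{-d}/d^2$. Hence $\beta\ge(ET)^2/ET^2\ge d^22^{-d}/80$. $\square$
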